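# Shared Edges Cannot Replace a Trusted Curator: Polynomial Lower Bounds for Private Federated Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated graph learning, an edge between two organizations is visible to both, yet a cycle through three organizations is visible to none. Lower bounds for private computation among a few parties assume disjoint data, so they do not say whether such cycles can be counted as accurately as by a trusted curator. We prove that they cannot, with any amount of communication and computation, when the adversary reads every message.

At a sufficiently small constant privacy level, three clients with $n$ nodes each must make error $\Omega(n^{7/6})$ in counting triangles, whereas a curator, or two clients, achieves $O(n)$. We also prove a dichotomy for every fixed statistic summed over $n$ records and every pattern of data sharing. Either the statistic is a sum of terms that single clients can evaluate and the error is $O(1)$, or the error is $\Omega(n^{1/3})$. For cycles whose edges carry amounts, the polynomial gap holds at every constant privacy level. The proof runs a Markov chain on the posterior distribution of the graph. This converts a coarse private estimate into a high-frequency correlation that multiparty discrepancy bounds forbid.

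## 1 Introduction

Many relational datasets are divided among institutions that cannot pool them. Interbank transactions are the standard example. Each bank knows the transfers that touch its own accounts, while laundering patterns such as cycles pass through several banks [1]. Federated graph neural networks (GNNs) try to recover these patterns by exchanging node embeddings.

Guo et al. [2] study this setting under two modeling choices: a cross-client edge is observed by both incident clients, and the adversary observes all messages. They protect the embeddings with Gaussian noise, and their convergence bound retains a noise term that further rounds do not remove. This raises a question about the model itself. *Can some better protocol match a trusted curator on patterns that no client sees?*

When two parties hold disjoint data, the answer is no [3]. Shared edges change the problem. Among three clients, each sees two of the three sets of cross-client edges, and any two clients together see everything. Merging clients therefore gives no two-party lower bound. The setting is the number-on-the-forehead model of communication complexity.

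The standard tool in that model is discrepancy, and by itself it is too weak. An estimate of a sum $f$ of $n$ terms with error $\mathcal E$ predicts the phase $e^{i\theta f}$ only for $\theta\lesssim1/\mathcal E$. At that frequency, discrepancy rules out about $\theta^2n$ bits of communication. A private transcript can carry $\Theta(n)$ bits, so this argument gives only $\mathcal E=\Omega(1)$, which a curator also pays.

We get past this obstacle by using privacy a second time. Besides limiting information, privacy makes the posterior distribution stable under changes of one edge. A random walk on the posterior then lets us raise the frequency from $1/\mathcal E$ to a constant, at a cost comparable to $\mathcal E^3$ bits.

**The main results are the following.**

- **A general lower bound for shared data.** Theorem 3.4 turns a discrepancy bound at a single frequency into a polynomial error bound for all private protocols. To our knowledge, it is the first polynomial separation from the central model for differential privacy in the number-on-the-forehead model with three or more parties.
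- **A separation for triangle counting.** Two clients can match the curator's error $O(n)$, while three clients need $\Omega(n^{7/6})$ (Theorem 3.5).
- **A dichotomy for all sharing patterns.** Theorem 3.6 identifies exactly which statistics admit curator-level accuracy at small constant privacy. Theorem 3.7 gives a polynomial gap at every constant privacy level for weighted cycles.

## 2 Related Work

**Federated graph learning.** Expressive GNNs are used to detect cycles and related patterns in transaction graphs [1]. We take the visibility and threat models from CE-FedGNN [2]. That work measures privacy in the embedding space. We measure it on the edges, so that the definition applies to arbitrary protocols.

**Privacy with disjoint data.** McGregor et al. [3] proved an $\tilde\Omega(\sqrt n)$ error bound for the two-party inner product, and Haitner et al. [4] sharpened it and extended it to computational privacy. Recent work treats vertically partitioned regression [5]. The arguments of [3, 4] use the fact that independent inputs stay independent given the transcript. This fails when three clients share data pairwise.

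**Private triangle counting.** When every node is a separate party, Eden et al. [6] proved an $\Omega(n^{3/2}/\varepsilon)$ bound for interactive protocols, and Chen and Peng [7] treat general subgraphs. In the hard instances of [6], each triangle has one private edge, and the error arises because many parties add noise. A constant number of clients can solve those instances with the curator's accuracy. Secure computation [8, 9] avoids our bounds by hiding messages from the adversary.

**Multiparty communication.** The number-on-the-forehead model is due to Chandra, Furst and Lipton [10], and it was linked to triangle detection in [11]. We use the discrepancy method of Babai, Nisan and Szegedy [12], in its norm form [13], and a complex version of the cylinder intersection norm [14]. Our walk uses the factorized Metropolis rule of Michel, Kapfer and Krauth [15]. That privacy bounds the information in a transcript was observed in [3]. The new step is to combine the walk with polynomial amplification to raise the frequency.

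## 3 Method

We first describe the model,  then prove a general lower bound, and then apply it.

### 3.1 Problem Statement

The nodes of a graph are publicly divided among clients. Each client sees every edge that has an endpoint among its nodes.

In a *protocol*, clients post finitely many messages, and the past messages determine who speaks next. Clients may use private and public coins, but have no shared secret keys. Rounds, message lengths and computation are unrestricted. Write $\Pi$ for the transcript, including public coins, and $p(\cdot\mid w)$ for its law on input $w$.

The protocol is *$(\varepsilon,\delta)$-private* if
$$p(\mathcal S\mid w)\le e^{\varepsilon}p(\mathcal S\mid w')+\delta$$
for every event $\mathcal S$ and all inputs $w,w'$ that differ in one edge. When the input is a table, one entry replaces one edge. The *error* for a statistic $f$ is $\max_w\mathbb E|\hat f(\Pi)-f(w)|$. Logarithms are natural, and $h$ is the binary entropy function.

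**The $k$-block model.** Fix $k,q\ge2$. The input is $w=(w^1,\dots,w^k)$ with $w^c\in\{0,\dots,q-1\}^m$, and client $c$ sees every block except $w^c$. A tripartite graph on three clients is the case $k=3$, with the three biadjacency matrices as blocks.

Write $x=w^1$ and $w^-=(w^2,\dots,w^k)$. Let $w^{j,s}$ be $w$ with $x_j$ replaced by $s$. In the analysis, $w$, $j$ and $s$ are independent and uniform, $\tilde w=w^{j,s}$, and $\Pi\sim p(\cdot\mid w)$. For $A\subseteq[m]$, the operator $\mathbb E_A$ averages uniformly over $(x_j)_{j\in A}$.

A *cylinder product* is a function $\chi=\prod_{c=1}^k\chi_c$, where each $\chi_c$ is complex-valued, satisfies $|\chi_c|\le1$, and does not depend on $w^c$. Define
$$\|\varphi\|_{\rm cyl}=\inf\Big\{\sum_l|a_l|:\ \varphi=\sum_la_l\chi^{(l)},\ \text{each }\chi^{(l)}\text{ a cylinder product}\Big\}.$$
This norm is submultiplicative and invariant under conjugation. Fixing a variable does not increase it. Its logarithm plays the role of a communication cost.

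### 3.2 A General Lower Bound

The analysis uses the following conditions on a statistic $f$ and a protocol, as $m\to\infty$.

**Assumption 3.1.** There are constants $0<\gamma<\beta\le1$ and $\iota,\Delta>0$, and a frequency $\theta=\theta(m)>0$, with these properties.

1. The statistic has the form $f(w)=\sum_{j=1}^m f_j(x_j,w^-)$, with real $f_j$.
2. The protocol satisfies $\mathbb E\sqrt{p(\Pi\mid\tilde w)/p(\Pi\mid w)}\ge\beta$ and $I(w;\Pi)\le\iota m$.
3. There is a set $\mathcal G$ of inputs, of probability $1-o(1)$, such that for every cylinder product $\chi$ and every $A$ of size $\lceil\gamma m\rceil$,
$$\mathbb E\,\big|\mathbb E_A[\chi\,\mathbf 1_{\mathcal G}\,e^{-i\theta f}]\big|^2\le e^{-\Delta m}.$$
4. The constants satisfy $\Delta>h(\gamma)+16k\iota/(\beta-\gamma)$.

Condition 2 will follow from privacy, and condition 3 is a discrepancy bound.

**The posterior walk.** For every transcript $\pi$, the likelihood ratio factors as
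$$F(\pi,w):=\frac{p(\pi\mid w)}{p(\pi)}=\prod_{c=1}^kF_c(\pi,w),\tag{1}$$
where $F_c\ge0$ does not depend on $w^c$ (Appendix A). Fix $\pi$ and omit it from the notation. Put
$$r_{j,s}(w)=\prod_{c=1}^k\min\Big\{1,\frac{F_c(w^{j,s})}{F_c(w)}\Big\},\tag{2}$$
where a factor with denominator zero equals $1$.

The walk stays in place with probability $1/2$. Otherwise it draws $(j,s)$ uniformly and moves to $w^{j,s}$ with probability $r_{j,s}(w)$. Let $P$ be its transition operator. The walk is a proof device, and the clients do not run it.

**Lemma 3.2.** *Suppose that condition 1 holds. For $\alpha>0$ and an integer $t\ge1$, let $u=P^te^{-i\alpha f}$. Then $|u|\le1$, and:*

*(a) $\|e^{i\alpha f}u\|_{\rm cyl}\le(2q)^t$ for every transcript;*

*(b) $\mathbb E\big[r_{j,s}(w)\,|u(w)-u(\tilde w)|^2\big]\le2/t$;*

*(c) $\Pr(|u(w)|<1/2)\le2\,\mathbb E\min\{2,\alpha|\hat f-f|\}$ for every estimator $\hat f(\Pi,w^-)$.*

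**Remark.** If the protocol has error $\mathcal E$ and $\alpha\ll1/\mathcal E$, then $u$ varies slowly and is usually far from zero. It also equals $e^{-i\alpha f}$ times a function of low cost. Raising $u$ to the power $M$ multiplies the frequency by $M$, but shrinks the modulus exponentially. The next lemma restores the modulus.

**Lemma 3.3.** *For integers $M,K\ge1$, there are maps $H,Q$ from the closed complex unit disk to itself such that:*

*(a) $H$ is $2M$-Lipschitz, and $|z|\ge1/2$ implies $|H(z)|=1$ and $|H(z)-Q(z)|\le2/K$;*

*(b) $Q(e^{i\vartheta}z)=e^{iM\vartheta}Q(z)$ for all real $\vartheta$;*

*(c) if $|\varphi|\le1$ and $\|\varphi\|_{\rm cyl}\le B$ with $B\ge2$, then $\|Q(\varphi)\|_{\rm cyl}\le B^{6KM}$.*

The two lemmas give the main technical result.

**Theorem 3.4.** *Under Assumption 3.1, there are $c_0,p_0>0$, depending only on $k,q,\beta,\gamma,\iota,\Delta$, such that for large $m$ every estimator $\hat f(\Pi,w^-)$ satisfies*
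$$\Pr\big(|\hat f-f|>c_0\,m^{1/3}/\theta\big)>p_0 .$$
*In particular, the error is $\Omega(m^{1/3}/\theta)$.*

**Remark.** The proof is in Appendix B. It takes $M\asymp\theta\mathcal E$, $\alpha=\theta/M$ and $t\asymp M^2$. The function $\sqrt F\,H(u)$ then has constant weight on low degrees in $x$. It is also close to $e^{-i\theta f}$ times a function of cost $O(\iota m+Mt)$. Discrepancy allows both facts only if $Mt\gtrsim m$, that is, $M^3\gtrsim m$. The bound holds even when the estimate is computed from client 1's data and never published.

### 3.3 Limits of Private Learning with Shared Edges

**Triangle counting.** We begin with the shortest cross-client cycle.

**Theorem 3.5.** *Suppose each client hosts $n$ nodes, and let $f$ be the number of triangles.*

*(a) A trusted curator, or a protocol between two clients, can be $(\varepsilon,0)$-private with error $O(n/\varepsilon)$.*

*(b) There is an absolute constant $\tau_0>0$ such that, with three clients, every $(\varepsilon,\delta)$-private protocol with $\varepsilon+\delta\le\tau_0$ has error $\Omega(n^{7/6})$.*

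*(c) Three clients can be $(\varepsilon,0)$-private with error $O_\varepsilon(n^{3/2})$.*

Part (b) extends to any larger number of clients by leaving the additional nodes isolated.

**Arbitrary sharing patterns.** Consider $n$ records $z_1,\dots,z_n$, each with $d$ attributes from fixed finite alphabets. For example, a record may describe one of $n$ disjoint copies of a graph motif. In every record, client $c$ sees the attributes in a set $V_c\subseteq[d]$, and these sets cover $[d]$. Call a real function $g$ of one record *locally additive* if $g(z)=\sum_cg_c(z_{V_c})$ for some functions $g_c$.

**Theorem 3.6.** *Fix $g$ and the sets $V_c$, and let $f=\sum_{j=1}^ng(z_j)$. There is $\tau_0>0$ such that, for fixed $\varepsilon>0$ and $0\le\delta\le\tau_0-\varepsilon$, the optimal error of an $(\varepsilon,\delta)$-private protocol is*

- *$O(1)$, if $g$ is locally additive;*
- *between $\Omega(n^{1/3})$ and $O(n^{1/2})$, otherwise.*

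**Remark.** The exponent $1/3$ does not depend on the number of clients or on how much data they share. The theorem also limits training. For the loss $\frac1{2n}\sum_j(W-g(z_j))^2$, the gradient is $W-f/n$. If $g$ is not locally additive, every protocol at this privacy level has worst-case expected squared gradient $\Omega(n^{-4/3})$, however many rounds it runs. A curator attains $O(n^{-2})$.

**Large privacy budgets.** Suppose three clients hold $n$ disjoint cross-client triangles. The edges of triangle $j$ carry amounts $x_j,y_j,z_j\in\{0,\dots,q-1\}$, and neighboring inputs differ in one amount.

**Theorem 3.7.** *For every $\varepsilon>0$, there are $q$ and $\delta>0$ such that every $(\varepsilon,\delta)$-private protocol for $\sum_jx_jy_jz_j$ has error $\Omega_\varepsilon(n^{1/3})$. A curator has error $O_\varepsilon(1)$.*

**Remark.** Some restriction on $\delta$ is necessary. Clients could reveal one publicly sampled edge of each triangle, after which some client sees the whole triangle. Each client then releases its subtotal with Laplace noise. This protocol is $(\varepsilon,1/3)$-private and has constant error.

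Theorems 3.5–3.7 are proved in Appendix C.

## 4 Conclusion

Shared edges let two clients count triangles as accurately as a curator, but they do not do the same for three. More generally, at small constant privacy, a statistic of disjoint records either splits into terms visible to single clients or incurs a polynomial loss. No choice of embeddings, noise distribution or communication schedule removes that loss.

## 5 Impact and Limitations

The results identify tasks on which a federation needs more than added noise, such as shared secret keys or secure computation, to reach central accuracy. They concern a computationally unbounded adversary who reads every message. With private channels and an honest majority, the clients can simulate the curator [8].

Two gaps remain. First, the exponents are not matched: we prove $1/3$ against an upper bound of $1/2$, and $7/6$ against $3/2$. Second, Theorems 3.5(b) and 3.6 require a small constant privacy level, and only Theorem 3.7 covers every constant $\varepsilon$. All bounds are asymptotic, and we have not optimized the constants.

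## References

[1] B. Egressy, L. von Niederhäusern, J. Blanuša, E. Altman, R. Wattenhofer, K. Atasu. Provably powerful graph neural networks for directed multigraphs. AAAI, 2024.

[2] Z. Guo, W. Wu, C. Chen, L. Zhang, O. Kotevska, R. K. Madduri. Provably communication-efficient and privacy-preserving federated graph neural networks. arXiv:2605.26243, 2026.

[3] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

[4] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC, 2022.

[5] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

[6] T. Eden, Q. C. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. ICALP, 2023.

[7] X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

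[8] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.

[9] M. Sadia, A. Roy Chowdhury. Trinqet: Private triangle and quadrangle counting over distributed graphs. arXiv:2609.14737, 2026.

[10] A. Chandra, M. Furst, R. Lipton. Multi-party protocols. STOC, 1983.

[11] A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. PODC, 2014.

[12] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS, 1992.

[13] E. Viola, A. Wigderson. Norms, XOR lemmas, and lower bounds for polynomials and protocols. Theory of Computing, 2008.

[14] T. Lee, A. Shraibman. Disjointness is hard in the multiparty number-on-the-forehead model. Computational Complexity, 2009.

[15] M. Michel, S. Kapfer, W. Krauth. Generalized event-chain Monte Carlo: Constructing rejection-free global-balance algorithms from infinitesimal steps. J. Chem. Phys., 2014.

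## Appendix A. Protocols and Cylinder Products

We write the proofs for discrete messages. For general messages, replace probabilities by densities.

Given the past transcript, the law of a client's next message depends only on that client's view. Define
$$F_c(\pi,w)=\prod_{l:\ c\text{ sends }\pi_l}\frac{p(\pi_l\mid\pi_{<l},\ \text{view of }c)}{p(\pi_l\mid\pi_{<l})},$$
where the denominators refer to uniform $w$. Message laws at impossible histories are chosen arbitrarily, as functions of the view and the history. This gives (1).

Put $L_c=F_c(\Pi,\tilde w)/F_c(\Pi,w)$ and $L=\prod_cL_c$. Then
$$\mathbb EL_c\le1,\qquad\mathbb EL\le1,\qquad\mathbb E[1/F_c]\le1,\qquad\mathbb E[1/F]\le1.\tag{3}$$
Indeed, $p(\pi\mid w)L_c$ is the probability of $\pi$ when client $c$ acts on $\tilde w$ and the others act on $w$. Likewise, $p(\pi\mid w)/F_c$ is its probability when client $c$ ignores its data and samples from $p(\pi_l\mid\pi_{<l})$. Each sums to at most one over the support of $p(\cdot\mid w)$. The other two bounds follow by making the same replacement for all clients.

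We use the following standard form of the Babai–Nisan–Szegedy inequality [12, 13]. Let $\Phi$ be a bounded complex function on a product of $k$ probability spaces, and let $\chi$ be a cylinder product. Then
$$|\mathbb E[\Phi\chi]|^{2^k}\le\mathbb E\prod_{\omega\in\{0,1\}^k}\mathcal C^{|\omega|}\Phi(w^1_{\omega_1},\dots,w^k_{\omega_k}),\tag{4}$$
where $w^c_0,w^c_1$ are independent copies of block $c$, and $\mathcal C$ denotes conjugation.

**Lemma A.1.** *Suppose $f$ is linear in each block and $\mathcal G$ depends only on $w^2$. Let $\xi^c=w^c_0-w^c_1$, and let $\xi_A^1$ be $\xi^1$ with its entries outside $A$ set to zero. For every cylinder product $\chi$,*
$$\Big(\mathbb E\big|\mathbb E_A[\chi\mathbf 1_{\mathcal G}e^{-i\theta f}]\big|^2\Big)^{2^k}\le\mathbb E\Big[\mathbf 1_{\mathcal G}(w^2_0)\mathbf 1_{\mathcal G}(w^2_1)\,e^{-i\theta f(\xi^1_A,\xi^2,\dots,\xi^k)}\Big].\tag{5}$$

*Proof.* Put $\Phi=\mathbf 1_{\mathcal G}e^{-i\theta f}$ and $\phi=\mathbb E_A[\chi\Phi]$, so that $\mathbb E|\phi|^2=\mathbb E[\Phi\chi\bar\phi]$. Fix the entries of $x$ outside $A$. Since $|\phi|\le1$ and $\phi$ does not depend on $x_A$, the function $\chi\bar\phi$ is a cylinder product in $(x_A,w^2,\dots,w^k)$.

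Apply (4). By multilinearity, the alternating sum of $f$ over $\omega$ equals $f(\xi^1_A,\xi^2,\dots,\xi^k)$. The resulting bound does not depend on the fixed entries, so we may average over them. ∎

## Appendix B. Lower-Bound Analysis

### B.1 Proof of Lemma 3.2

Fix $\pi$, and let $\mu\propto\prod_cF_c$ be the posterior of $w$. By (2),
$$\mu(w)\,r_{j,s}(w)\ \propto\ \prod_c\min\{F_c(w),F_c(w^{j,s})\}.$$
The right side is symmetric in $w$ and $w^{j,s}$, so $P$ is reversible for $\mu$. Because $P$ is lazy, its spectrum on $L^2(\mu)$ lies in $[0,1]$. Because it is an averaging operator, $|u|\le1$.

(a) For any function $\varphi$,
$$e^{i\alpha f}P(e^{-i\alpha f}\varphi)(w)=\varphi(w)+\tfrac12\,\mathbb E_{j,s}\,r_{j,s}(w)\Big[e^{-i\alpha(f(w^{j,s})-f(w))}\varphi(w^{j,s})-\varphi(w)\Big].$$
For fixed $(j,s)$, the function $r_{j,s}$ is a cylinder product. By condition 1, the exponential factor equals
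$$\sum_{s'=0}^{q-1}\mathbf 1\{x_j=s'\}\,e^{-i\alpha(f_j(s,w^-)-f_j(s',w^-))}.$$
Each summand is a function of $w^1$ times a function of $w^-$, so it is a cylinder product.

The operator above therefore multiplies $\|\cdot\|_{\rm cyl}$ by at most $1+(q+1)/2\le2q$. Applying it $t$ times to $\varphi=1$ proves (a).

(b) By reversibility and the spectral theorem,
$$\tfrac14\,\mathbb E\big[r_{j,s}(w)|u(w)-u(\tilde w)|^2\,\big|\,\pi\big]=\langle u,(I-P)u\rangle_\mu\le\max_{0\le\lambda\le1}(1-\lambda)\lambda^{2t}\le\frac1{2t}.$$
Now average over $\pi$.

(c) The walk never changes $w^-$, so it fixes the function $e^{-i\alpha\hat f}$. It also contracts $L^1(\mu)$. Hence
$$\mathbb E|u-e^{-i\alpha\hat f}|\le\mathbb E|e^{-i\alpha f}-e^{-i\alpha\hat f}|\le\mathbb E\min\{2,\alpha|\hat f-f|\}.$$
If $|u|<1/2$, then $|u-e^{-i\alpha\hat f}|>1/2$. Markov's inequality gives (c). ∎

### B.2 Proof of Lemma 3.3

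Let $H(z)$ be the $M$th power of the projection of $2z$ onto the unit disk. This map is $2M$-Lipschitz, and it equals $(z/|z|)^M$ when $|z|\ge1/2$.

Expand $(1-y)^{-M/2}=\sum_{l\ge0}a_ly^l$, where $a_l\ge0$, and define
$$Q(z)=z^M\sum_{l=0}^{KM}a_l(1-|z|^2)^l.$$
Part (b) is immediate.

For $0<|z|\le1$, the numbers $|z|^Ma_l(1-|z|^2)^l$ form the law of a negative binomial variable $J$ with mean $\frac M2(|z|^{-2}-1)$. Thus
$$Q(z)=(z/|z|)^M\Pr(J\le KM),$$
and $|Q|\le1$. If $|z|\ge1/2$, then $\mathbb EJ\le3M/2$, so Markov's inequality gives (a).

For (c), the identity $\sum_la_l2^{-l}=2^{M/2}$ and submultiplicativity give
$$\|Q(\varphi)\|_{\rm cyl}\le B^M\sum_{l\le KM}a_l(1+B^2)^l\le B^M\,2^{M/2}\,(2+2B^2)^{KM}\le B^{6KM}.$$
The last step uses $2+2B^2\le B^4$ for $B\ge2$. ∎

### B.3 Proof of Theorem 3.4

Put $\kappa=\beta-\gamma$ and $b=16\iota/\kappa$. Let $K$ be a large integer depending only on $k$ and $\kappa$. Suppose that $\Pr(|\hat f-f|>\mathcal E)\le1/K$ for some $\mathcal E>0$. Set
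$$M=\lceil K\theta\mathcal E\rceil,\qquad\alpha=\theta/M,\qquad t=K^{k+3}M^2.$$
Take $u$, $H$ and $Q$ from Lemmas 3.2 and 3.3. Since $\alpha\mathcal E\le1/K$, Lemma 3.2(c) gives
$$\Pr(|u|<1/2)\le6/K.\tag{6}$$

In this proof, unsubscripted norms and inner products use the measure in which $\pi\sim p$ and $w$ is uniform and *independent* of $\pi$. The symbols $\mathbb E$ and $\Pr$ still refer to the true joint law. Thus $\|\sqrt F\varphi\|^2=\mathbb E|\varphi|^2$.

Define $v=H(u)$ and $U=\sqrt F\,v$, so that $\|U\|\le1$. Let $S=\frac1m\sum_j\mathbb E_{\{j\}}$. The projections $\mathbb E_{\{j\}}$ commute. Their joint eigenspaces are indexed by sets $J\subseteq[m]$, where $\mathbb E_{\{j\}}$ acts as $0$ for $j\in J$ and as $1$ otherwise. On the space indexed by $J$, the operator $S$ has eigenvalue $1-|J|/m$. Let $\Lambda$ be the projection onto the eigenvalues that are at least $\gamma$.

**Step 1: $U$ has constant low-degree weight.** Write $\tilde v=v(\Pi,\tilde w)$. By condition 2,
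$$\langle U,SU\rangle=\mathbb E\big[\sqrt L\,\mathrm{Re}(\bar v\tilde v)\big]\ge\beta-\mathbb E\big[\sqrt L\,(1-\mathrm{Re}(\bar v\tilde v))\big].$$
The factor $1-\mathrm{Re}(\bar v\tilde v)$ lies in $[0,2]$. We bound the last expectation on three events.

- The event $L<K^{-2}$ contributes at most $2/K$.
- The event that $|u(w)|<1/2$ or some $L_c>K$ has probability at most $(k+6)/K$, by (3) and (6). By Cauchy–Schwarz and $\mathbb EL\le1$, it contributes at most $2\sqrt{(k+6)/K}$.
- On the remaining event, $r_{j,s}(w)=L/\prod_c\max\{1,L_c\}\ge K^{-k-2}$. Also $|v|=1$, so
$$1-\mathrm{Re}(\bar v\tilde v)\le|v-\tilde v|\le2M|u(w)-u(\tilde w)|.$$
By Cauchy–Schwarz and Lemma 3.2(b), the contribution is at most $\sqrt{8M^2K^{k+2}/t}=\sqrt{8/K}$.

For large $K$, the three contributions sum to at most $\kappa/2$. Since $\langle U,SU\rangle\le\gamma+\|\Lambda U\|^2$, we obtain
$$\|\Lambda U\|^2\ge\kappa/2.\tag{7}$$

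**Step 2: $U$ is close to $e^{-i\theta f}$ times a function of small cylinder norm.** Put $D=K^ke^{bm}$ and
$$U'=\mathbf 1_{\mathcal G}\,Q(u)\prod_{c=1}^k\sqrt{F_c}\,\mathbf 1\{F_c\le D\}.$$
We have $\mathbb E\log F=I(w;\Pi)\le\iota m$. By (3), the negative part of $\log F$ has mean at most $1$. Hence
$$\Pr(F>e^{bm})\le\frac{\iota m+1}{bm}=\frac\kappa{16}+o(1).$$
Again by (3), all $F_c$ are at least $1/K$, except with probability $k/K$. Outside these two exceptional events, every $F_c$ is at most $D$.

Together with (6) and Lemma 3.3(a), this gives
$$\|U-U'\|^2\le\frac\kappa{16}+\frac{k+24}K+\frac4{K^2}+o(1)\le\frac\kappa8$$
for large $K$ and $m$. By (7) and the triangle inequality,
$$\|\Lambda U'\|^2\ge\kappa/8.\tag{8}$$

Since $M\alpha=\theta$, Lemma 3.3(b) gives $Q(u)=e^{-i\theta f}Q(e^{i\alpha f}u)$. Therefore $U'=\mathbf 1_{\mathcal G}e^{-i\theta f}\varphi_\pi$ for a function $\varphi_\pi$ of $w$. By Lemmas 3.2(a) and 3.3(c),
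$$\|\varphi_\pi\|_{\rm cyl}\le D^{k/2}(2q)^{6KMt}\quad\text{for every }\pi.\tag{9}$$

**Step 3: discrepancy bounds the low-degree weight.** Each $J$ with $|J|\le(1-\gamma)m$ is disjoint from some set $A$ of size $\lceil\gamma m\rceil$. The operator $\mathbb E_A$ fixes the eigenspace indexed by such a $J$. Hence, by (9) and condition 3,
$$\|\Lambda U'\|^2\le\sum_{|A|=\lceil\gamma m\rceil}\|\mathbb E_AU'\|^2\le e^{(h(\gamma)+kb-\Delta+o(1))m}\,(2q)^{12KMt}.$$
Condition 4 says that $\Delta-h(\gamma)-kb>0$. Comparison with (8) forces
$$K^{k+3}M^3=Mt=\Omega(m).$$
Since $M\le K\theta\mathcal E+1$, we conclude that $\mathcal E=\Omega(m^{1/3}/\theta)$. This proves the theorem with $p_0=1/K$. ∎

## Appendix C. Privacy Analysis

### C.1 From Privacy to Assumption 3.1

**Lemma C.1.** *Let $q=2$. Suppose condition 1 holds, and condition 3 holds with one $\Delta\in(0,1]$ for every $\gamma\in[1/2,1)$. Then there is $\tau=\tau(k,\Delta)>0$ such that every $(\varepsilon,\delta)$-private protocol with $\varepsilon+\delta\le\tau$ has error $\Omega(m^{1/3}/\theta)$.*

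*Proof.* Neighboring inputs give transcript laws $p,p'$ at total variation distance at most $1-e^{-\varepsilon}+\delta\le\tau$. Thus
$$\sum_\pi\sqrt{p(\pi)p'(\pi)}\ge\sum_\pi\min\{p(\pi),p'(\pi)\}\ge1-\tau.$$
The two laws share a component of mass $1-\tau$. Given all other entries, the channel from one bit $w_e$ to $\Pi$ is therefore a post-processing of an erasure channel that reveals the bit with probability $\tau$. Since the entries are independent,
$$I(w;\Pi)\le\sum_eI(w_e;\Pi\mid w_{-e})\le km\tau.$$

Choose $\eta\in(0,1/2)$ with $h(\eta)\le\Delta/3$, and set
$$\gamma=1-\eta,\qquad\beta=1-\eta/2,\qquad\tau=\frac{\eta\Delta}{96k^2},\qquad\iota=k\tau.$$
Conditions 2 and 4 hold, so Theorem 3.4 applies. ∎

### C.2 Proof of Theorem 3.5

**(a)** One edge lies in $O(n)$ triangles, so a curator can use the Laplace mechanism. With two clients, every triangle has two nodes at one client, and that client sees all three edges. Each client releases its subtotal with budget $\varepsilon/2$.

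**(b)** Restrict to tripartite graphs with biadjacency matrices $X,Y,Z\in\{0,1\}^{n\times n}$. This is the $3$-block model with $m=n^2$ and
$$f=\operatorname{tr}(XYZ)=\sum_{a,b}X_{ab}(YZ)_{ba},$$
so condition 1 holds. Take $\theta=n^{-1/2}$, which gives $m^{1/3}/\theta=n^{7/6}$. Below, $c_1,c_2,\dots$ and $C$ are positive absolute constants, and $n$ is large.

Let $\mathcal G$ be the event $\|Y-\mathbb EY\|_{\rm op}\le C\sqrt n$. For large $C$ it has probability $1-o(1)$, by the standard norm bound for matrices with independent bounded centered entries. By Lemmas A.1 and C.1, it suffices to bound the right side of (5) by $e^{-\Omega(n^2)}$, uniformly over $|A|\ge n^2/2$.

Let $\xi,\eta,\zeta$ be the differences of two independent copies of $X,Y,Z$. Each entry has characteristic function $y\mapsto\cos^2(y/2)$, which is at most $e^{-\sin^2(y/2)}$. Let $A_a=\{b:(a,b)\in A\}$, let $\zeta_a$ be column $a$ of $\zeta$, and define
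$$G_a(z)=\Big(\sum_{b\in A_a}\sin^2\frac{\theta(\eta z)_b}2\Big)^{1/2}.$$
After averaging over $\xi$, the right side of (5) is at most
$$\mathbb E_\eta\Big[\mathbf 1\{\|\eta\|_{\rm op}\le2C\sqrt n\}\prod_{a=1}^n\mathbb E_{\zeta_a}e^{-G_a(\zeta_a)^2}\Big].\tag{10}$$

Call a row of $\eta$ *sparse* if it has fewer than $n/4$ nonzero entries. Rows are sparse independently, each with probability at most $e^{-n/8}$. The probability of more than $n/8$ sparse rows is therefore at most $2^ne^{-n^2/64}$.

Fix $\eta$ with at most $n/8$ sparse rows and $\|\eta\|_{\rm op}\le2C\sqrt n$. At least $n/4$ indices $a$ have $|A_a|\ge n/4$. Fix one of them. If row $b$ has $l\ge n/4$ nonzero entries, then
$$\mathbb E\sin^2\frac{\theta(\eta\zeta_a)_b}2=\frac{1-\cos^{2l}(\theta/2)}2\ge\frac{1-e^{-1/16}}2.$$
The set $A_a$ contains at least $n/8$ such rows, so $\mathbb EG_a^2\ge c_1n$. Since $G_a^2\le n$, the set $\mathcal S_1=\{G_a^2\ge c_1n/2\}$ has probability at least $c_1/2$.

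The function $G_a$ is Lipschitz in Euclidean distance, with constant $\theta\|\eta\|_{\rm op}/2\le C$. Hence $\mathcal S_2=\{G_a^2\le c_1n/8\}$ is at Euclidean distance $\Omega(\sqrt n)$ from $\mathcal S_1$. Inside $\{0,\pm1\}^n$, the two sets are therefore at Hamming distance at least $c_2n$.

By the bounded-differences inequality, two sets at Hamming distance $\ell$ in a product of $n$ probability spaces have probabilities whose product is at most $e^{-\ell^2/n}$. It follows that
$$\mathbb Ee^{-G_a^2}\le\Pr(\mathcal S_2)+e^{-c_1n/8}\le\frac2{c_1}e^{-c_2^2n}+e^{-c_1n/8}\le e^{-c_3n}.$$
The remaining factors in (10) are at most $1$. Thus (10) is at most $2^ne^{-n^2/64}+e^{-c_3n^2/4}$, as required.

**(c)** Triangles that meet at most two clients are handled as in (a). For the others, publish independent unbiased randomized responses $\tilde X,\tilde Y,\tilde Z$, whose entries are bounded by $O_\varepsilon(1)$. Expand
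$$\operatorname{tr}(XYZ)-\operatorname{tr}\big((X-\tilde X)(Y-\tilde Y)(Z-\tilde Z)\big).$$
Each of the seven remaining terms contains at most two of $X,Y,Z$, so one client can compute it. Given the published matrices, each term has sensitivity $O_\varepsilon(n)$. Release the terms with Laplace noise, dividing the budget among the constantly many releases.

The subtracted trace is a sum of $n^3$ uncorrelated centered terms of variance $O_\varepsilon(1)$. The total error is therefore $O_\varepsilon(n^{3/2})$. ∎

### C.3 Proof of Theorem 3.6

**Upper bounds.** If $g$ is locally additive, each client releases the sum of its own terms with Laplace noise. For general $g$, one owner of each entry publishes an unbiased randomized response for its one-hot encoding. Substituting these into the multilinear extension of $g$ gives independent unbiased estimates of the values $g(z_j)$. Each has bounded variance, so the error is $O(\sqrt n)$.

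**A hard statistic.** In the $k$-block model with $q=2$ and $m=n$, let
$$f_*=\sum_{j=1}^n\prod_{c=1}^kw^c_j.$$
Let $\mathcal G$ contain all inputs, and take the frequency $\theta$ for which $e^{-i\theta f_*}=(-1)^{f_*}$, namely $\theta=\arccos(-1)$. The product $\prod_c\xi^c_j$ is $\pm1$ with probability $2^{-k}$, and is zero otherwise. The right side of (5) is therefore $(1-2^{1-k})^{|A|}$.

Condition 3 holds with $\Delta=4^{-k}$ for every $\gamma\ge1/2$. By Lemma C.1, there is $\tau_k>0$ such that $f_*$ has error $\Omega(n^{1/3})$ whenever $\varepsilon+\delta\le\tau_k$.

**Reduction.** Fix a base record $o$. Möbius inversion gives $g=\sum_{J\subseteq[d]}g_J$, where
$$g_J(z_J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,g(z_{J'},o_{[d]\setminus J'}).$$
Suppose $g$ is not locally additive. Then there are a set $J$ contained in no $V_c$ and a record $o'$ with $g_J(o'_J)\ne0$. Since the views cover $[d]$, we have $k:=|J|\ge2$.

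Restrict each attribute $a\in J$ to $\{o_a,o'_a\}$, coded as a bit, and fix all other attributes to their values in $o$. The function $g$ becomes a multilinear polynomial in $k$ bits. Its top coefficient is $g_J(o'_J)\neq0$.

Every original client misses some attribute of $J$, so the corresponding client of the $k$-block model can simulate it. Every monomial of degree less than $k$ is visible to some client of that model. The sums of these monomials can be released with total budget $\tau_k/2$ and error $O(1)$.

Subtracting them and dividing by the top coefficient converts a protocol for $f$ with error $\mathcal E$ into one for $f_*$ with error $O(\mathcal E+1)$. With $\tau_0=\tau_k/2$, we obtain $\mathcal E=\Omega(n^{1/3})$. ∎

### C.4 Proof of Theorem 3.7

Let $q\ge11$ be a prime to be chosen, and put $\delta=1/\log q\le1/2$. We use the $3$-block model with $m=n$. Condition 1 is immediate.

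**Condition 2.** For neighboring transcript laws $p,p'$,
$$\sum\sqrt{pp'}\ge e^{-\varepsilon/2}\sum\min\{p,e^\varepsilon p'\}\ge e^{-\varepsilon/2}(1-\delta).$$
We may therefore take $\beta=e^{-\varepsilon/2}/2$ and $\gamma=\beta/2$.

Next fix all entries but one. Let $p$ be the transcript law for one value of that entry, and let $\bar p$ be the average over its $q$ values. Then $p\le q\bar p$. The event $\mathcal S=\{p>2e^\varepsilon\bar p\}$ satisfies
$$p(\mathcal S)\le e^\varepsilon\bar p(\mathcal S)+\delta\le p(\mathcal S)/2+\delta,$$
so $p(\mathcal S)\le2\delta$. Consequently,
$$\mathrm{KL}(p\,\|\,\bar p)\le\varepsilon+\log2+2\delta\log q\le\varepsilon+3.$$
Summing over entries as in Lemma C.1 shows that we may take $\iota=3(\varepsilon+3)$.

**Conditions 3 and 4.** Let $\mathcal G$ contain all inputs, and let $\theta$ be the least positive number with $e^{iq\theta}=1$. The differences $\xi^c_j$ are independent and uniform modulo $q$. Since $q$ is prime,
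$$\mathbb Ee^{-i\theta\xi^1_j\xi^2_j\xi^3_j}=\Pr\big(\xi^2_j\xi^3_j\equiv0\bmod q\big)\le2/q.$$
Lemma A.1 gives condition 3 with $\Delta=\frac\gamma8\log(q/2)$.

The constants $\beta$, $\gamma$ and $\iota$ do not depend on $q$. Condition 4 therefore holds once $q$ is large in terms of $\varepsilon$, and Theorem 3.4 gives error $\Omega_\varepsilon(n^{1/3})$. The statistic has sensitivity at most $q^3$, so a curator has error $O_\varepsilon(1)$. ∎
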